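# The worst-case cost of the marginal likelihood in univariate Dirichlet process location-scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dirichlet process mixtures of univariate normal or logistic densities, mixed over both location and scale. We consider $n$ observations of polynomial size whose prior predictive densities are at least inverse polynomial. Assuming the exponential time hypothesis, the worst-case cost of approximating the marginal likelihood is $\exp\{(\log n)^{3+o(1)}\}$. The worst case is taken over the data and over base measures satisfying a computability condition and a tail condition.

The main result is the lower bound. We construct one fixed, absolutely continuous base measure for which even an approximation within a factor $\exp(n^{0.99})$ needs time $\exp\{c(\log n/\log\log n)^3\}$. Under the randomized hypothesis, posterior sampling is equally hard. Conversely, both tasks can be solved in time $\exp\{O(\log^3 n)\}$ without conjugacy. The upper bound covers the usual normal and inverse-gamma base measures. The lower bound is proved only for the constructed one.

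## 1. Introduction

A density, or the error distribution in a regression, is often modelled by a Dirichlet process mixture (DPM) [5, 6, 14]. For example, [4] developed Bayesian quantile regression with a DPM of logistic distributions, mixed over location and scale. To choose between this model and a competitor, say one with another kernel or with heteroscedastic errors, we need the two marginal likelihoods. Their calculation in the non-conjugate case was left as an open problem in [4, Chapter 6].

In this paper, we determine the worst-case cost of this calculation, assuming the exponential time hypothesis (ETH). Section 2 states the results and their conditions. Section 3 shows that there is no general polynomial-time method, even for univariate data and a fixed prior. Section 4 gives a quasi-polynomial algorithm whose exponent matches the lower bound.

### 1.1 Computation for Dirichlet process mixtures

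Most existing methods rely on simulation. [16] gave Markov chain samplers for non-conjugate models, and [2] estimated the marginal likelihood from the output of a sampler. [9] compared several estimators and again identified scalable estimation for non-conjugate DPMs as an open direction. These methods have no worst-case bound on the work needed to reach a given relative error.

On the other hand, some rigorous complexity results are available. [13] computed partition posteriors exactly in $2^n n^{O(1)}$ operations. [15] proved polynomial mixing for a symmetric two-component normal mixture, and [7] bounded the cost of an iteration of a slice sampler. [17] derived hardness of posterior sampling from hardness of maximum likelihood, with an application to multivariate normal mixtures. We know of no superpolynomial lower bound, valid for all algorithms, for univariate normal or logistic DPMs.

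We show that mixing over the scale is enough to produce such a bound. The exponent 3 has a simple explanation. Up to factors of $\log\log n$, a sample can resolve $\log n$ scales. At each scale, $\log n$ distinguishable components can overlap a given point, and each weight can be determined to $\log n$ digits. The algorithm records all of this information. The lower bound shows that nearly all of it can be used at the same time.

Several ideas are borrowed. The algorithm combines the multiscale expansions of [8] with the principle that low-rank permanents are tractable [1]. Our arrangement of long chains at different scales is inspired by the quasi-polynomial lower bounds for hyperbolic graphs in [12]. Packing many equations into the digits of one number goes back to [11].

## 2. The model and main results

### 2.1 The model

Throughout, $k$ is either the standard normal density or the logistic density $e^{-x}/(1+e^{-x})^2$. For $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, let $k_\theta(y)=\sigma^{-1}k\{(y-\mu)/\sigma\}$ and $f_P=\int k_\theta\,dP(\theta)$. Note that
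$$k_\theta(y)\le 1/\max(\sigma,|y-\mu|).\tag{2.1}$$
The model is
$$y_i\mid\theta_i\sim k_{\theta_i},\qquad \theta_i\mid P\overset{i.i.d.}{\sim}P,\qquad P\sim DP(\alpha,G),\qquad i=1,\dots,n,\tag{2.2}$$
and its marginal likelihood is $Z=E\prod_{i=1}^n f_P(y_i)$.

The *size* of a fraction is the larger of the absolute values of its numerator and denominator. Rectangles are half-open. We call $G$ *admissible* if the following conditions hold.

**(G1)** The probability of a rectangle whose corners have coordinates of size at most $R$ can be computed to within $2^{-b}$ in time polynomial in $R$ and $b$.

**(G2)** There is $c\ge1$ such that $G(|\mu|\le R,\ \sigma\le s)\le c\exp(R^c-s^{-1/c})$ for all $R\ge1$ and $0<s\le1$.

We call the data *$B$-regular* if every $y_i$ is a fraction of size at most $B$ and $f_G(y_i)\ge1/B$.

The usual base measures, with a normal location, an inverse-gamma scale or variance, and rational hyper-parameters, are admissible. For them $f_G$ has polynomial tails, so any data of size $B$ are $B^{O(1)}$-regular.

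To discuss sampling we need a finite output. Suppose that we are given at most $B$ disjoint rectangles with corners of size at most $B$. A *coarse posterior draw* records how many of $B$ independent draws from $P$ fall in each rectangle, where $P$ follows the posterior. A posterior draw of $P$, or of $(\theta_1,\dots,\theta_n)$, yields a coarse draw. In the latter case one uses the urn scheme of [3].

### 2.2 Main results

ETH [10] states that, for some $c>0$, no algorithm decides satisfiability of 3-CNF formulas with $v$ variables in time $O(2^{cv})$. Randomized ETH makes the same statement for algorithms with bounded error probability.

**Theorem 2.2.1** *For each of the two kernels, there are an absolutely continuous admissible base measure $G_*$ and a constant $C$ with the following properties. Consider model (2.2) with $\alpha=1$, $G=G_*$ and $n^C$-regular data.*

*(1) Under ETH, there is $c>0$ such that no algorithm running in time*
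$$O\big(\exp\{c(\log n/\log\log n)^3\}\big)$$
*approximates $Z$ within a factor $\exp(n^{0.99})$ for all such data.*

*(2) Under randomized ETH, the same holds for producing a coarse posterior draw within total variation distance $1/2$.*

The prior in this theorem depends on neither $n$ nor the data. In particular, under randomized ETH, no Markov chain sampler with polynomial-time initialization and updates mixes in polynomial time on all these data sets.

**Theorem 2.2.2** *Fix a rational $\alpha>0$ and an admissible $G$. For $B$-regular data and $0<\varepsilon<1/2$, a deterministic algorithm computes $Z$ with relative error at most $\varepsilon$ in time*
$$\exp\{O(\log^3(nB/\varepsilon))\}.$$
*A coarse posterior draw within total variation distance $\varepsilon$ can be produced in the same time.*

Thus, under ETH, the exponent 3 cannot be lowered. The upper bound also gives Bayes factors between regression models of the type considered in [4], with fixed hyper-parameters and bounded coefficients.

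**Corollary 2.2.3** *Let $y_i=x_i^T\beta+(1+x_i^T\gamma)\epsilon_i$, with errors following (2.2) and with $\alpha,G$ as in Theorem 2.2.2. Let $(\beta,\gamma)$ have a fixed prior, independent of $P$, which is supported on a rational box and satisfies the analogue of (G1). Suppose that the responses and covariates have size at most $B$. Suppose also that, throughout the box, $1+x_i^T\gamma\ge1/B$ and $f_G$ is at least $1/B$ at each standardized residual. Then the marginal likelihood can be computed with the accuracy and time of Theorem 2.2.2.*

### 2.3 Stability of the marginal likelihood

Both theorems use the fact that small absolute errors in the density cause only a small relative error in $Z$. Write $Pg=\int g\,dP$.

**Lemma 2.3.1** *Let $P\sim DP(\alpha,G)$. Let $g_1,\dots,g_n\ge0$ satisfy $Gg_i\ge m>0$ and $Z'=E\prod_i Pg_i<\infty$. If random variables $X_i$ satisfy $|X_i-Pg_i|\le\eta$ for all $i$ on an event $\Omega$, then*
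$$E\,1_\Omega\Big|\prod_iX_i-\prod_iPg_i\Big|\le\Big[\Big(1+\frac{\eta(\alpha+n)}{\alpha m}\Big)^n-1\Big]Z'.$$

**Proof** Let $Z_S=E\prod_{i\in S}Pg_i=E\prod_{i\in S}g_i(\theta_i)$. For $i\notin S$, the conditional law of $\theta_i$ given $(\theta_j)_{j\in S}$ dominates $\alpha G/(\alpha+n)$ [3]. Hence $Z_S\le\{(\alpha+n)/(\alpha m)\}^{n-|S|}Z'$. Expanding the product bounds the left side by $\sum_{|S|<n}\eta^{n-|S|}Z_S$, and the result follows. ∎

We also use the following elementary fact. If two likelihoods $L,L'\ge0$ satisfy $E|L-L'|\le\varepsilon EL$ with $\varepsilon<1$, then their posteriors are within total variation distance $\varepsilon$.

## 3. Lower bound

We first encode satisfiability by constraints on the values of a signed mixture. We then reduce to constraints involving one point each, and finally impose these constraints through the likelihood.

In this section and the Appendix, $D$ is an integer tending to infinity. A quantity is *moderate* if its absolute value is at most $D^{O(D)}$. To choose a *large* parameter means to take $D^{CD}$ for a sufficiently large integer constant $C$, which may depend on earlier choices. A *small* parameter is the reciprocal of a large one. No constant depends on the formula being encoded. Note that $e^{-D^2/2}$ is eventually below every small parameter.

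All numbers below are given by elementary expressions or monotone equations. They can be computed to within a small error in moderate time.

### 3.1 Systems of constraints

An *atom* is a function $\psi=ck_\theta$ with $c>0$, $\sigma\le1$, and $c,1/c,\mu,1/\sigma$ moderate. Given atoms $\psi_j$, define the *signal* $F_x=\sum_jx_j\psi_j$ for a real vector $x$. Let $\|x\|$ be the maximum norm. A *constraint* has the form
$$\ell(x)=\sum_a c_aF_x(z_a)\in S,\tag{3.1}$$
where the *list* $S$ consists of one number, or of two numbers at least 1 apart. Its *residual* is $\operatorname{dist}(\ell(x),S)$. Its *span* is the smallest closed interval containing its points $z_a$.

A *system* is a collection of atoms and constraints in which all counts, coefficients, points and list entries are moderate. It has $q$ *tracks* if the constraints are divided into $q$ classes, possibly empty, and the spans within each class are separated by at least $D^{-O(D)}$.

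We call a system *universal* if its atoms and forms $\ell$ depend only on $D$, and there is a moderate $A\ge1$ with the following property. From any 3-CNF formula with $\lfloor D^3/4\rfloor$ variables, we can compute lists such that:

**(Y)** if the formula is satisfiable, the residuals sum to $O(1/D)$ at some $x$ with $\|x\|\le A$;

**(N)** otherwise, at every $x$ the largest residual is at least $1+\|x\|/A$.

We use the same term for intermediate collections whose linear forms are not of type (3.1).

**Lemma 3.1.1** *The following operations preserve universality.*

*(1) Perturbation: replace each $\ell$ by $\ell'$, where $\sum_\ell|\ell(x)-\ell'(x)|\le\|x\|/(AD)$ for all $x$.*

*(2) Splitting: write each form (3.1) using points $z_0<\dots<z_s$, allowing zero coefficients. Introduce new variables $u_0,\dots,u_{s-1}$, put $u_{-1}=u_s=0$, and let*
$$e_a=c_aF_x(z_a)+u_{a-1}-u_a.$$
*Replace the constraint by $4s\,e_a\in\{0\}$ for $a<s$ and $4e_s\in4S$.*

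**Proof** Part (1) is immediate, with $2A$ in place of $A$.

For (2), taking the $u_a$ to be the partial sums of the form gives (Y). In the unsatisfiable case, let $V$ be the largest new residual. Since $\sum_ae_a=\ell(x)$, each old residual is at most $V/2$. Thus $V\ge2+2\|x\|/A$. Also $\|u\|\le A_1\|x\|+V/4$ for a moderate $A_1$. Hence $V\ge2$ and $V\ge\|(x,u)\|/A_2$ for a moderate $A_2$, and averaging gives (N). The new value of $A$ does not depend on the added points. ∎

Signals are Lipschitz with a moderate constant times $\|x\|$. By part (1), we may therefore round the coefficients and move the points by small amounts.

**Proposition 3.1.2** *There is a universal system with $D\lfloor D/\log D\rfloor$ tracks.*

The proof is in Appendix A.1. In it, one track carries about $D\log D$ bits.

### 3.2 Reducing the number of tracks

The next proposition is the main step. It stores the partial sums of $KD$ overlapping constraints in the weights of atoms at $K$ different scales, and recovers each weight from nearby values of the signal.

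**Proposition 3.2.1** *Let $1\le K\le D/\log D$. If there is a universal system with $KD$ tracks, then there is one with $K$ tracks.*

**Proposition 3.2.2** *If there is a universal system with one track, then there is one whose constraints have the form $c_aF_x(z_a)\in S_a$. Here $c_a>0$, and the $z_a$ are distinct multiples of a small number $p$.*

The proofs are in Appendices A.2 and A.3. Starting from Proposition 3.1.2, we apply Proposition 3.2.1 with $K=\lfloor D/\log D\rfloor$ and then with $K=1$. Proposition 3.2.2 now gives a universal system of point constraints.

### 3.3 From constraints to data

**Proof of Theorem 2.2.1** Take this system, and rescale the variables so that its atoms are probability densities $k_1,\dots,k_m$. Substitute $w=x+(2A,\dots,2A)$ and translate the lists accordingly. If the formula is satisfiable, some $w^*\in[A,3A]^m$ has total residual $O(1/D)$. Otherwise every $w$ has a residual of at least 1.

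**(i) A smooth penalty.** Choose a small $\omega$ such that all lists lie in $[1-1/\omega,\,1/\omega-1]$, and let $\tau(s)=-e^{-\omega s}/\omega$. To the lists $\{s_0\}$ and $\{s_0,s_1\}$ attach, respectively, the penalties
$$\{\tau(s)-\tau(s_0)\}^2,\qquad \frac{\{\tau(s)-\tau(s_0)\}^2\{\tau(s)-\tau(s_1)\}^2}{\{\tau(s_1)-\tau(s_0)\}^2}.$$
The function $\tau$ is increasing, with derivative in $[1/e,e]$ on $[-1/\omega,1/\omega]$. So the penalty is at least $1/(4e^2)>1/30$ at distance at least 1 from the list. It is $O(d^2)$ at distance $d\le1$.

Let $\Phi_a(s)$ be the penalty of $S_a$ evaluated at $c_as$, and put $\Phi(w)=\sum_a\Phi_a(F_w(z_a))$. Then
$$\Phi(w^*)=o(1)\ \text{ if the formula is satisfiable},\qquad \inf_w\Phi(w)\ge1/30\ \text{ otherwise}.\tag{3.2}$$
With $\nu_{aj}=j\omega c_a>0$ and moderate coefficients $q_{aj}$, we can write
$$\Phi_a(s)=\Phi_a(0)-\sum_{j=1}^4q_{aj}(1-e^{-\nu_{aj}s}).$$

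**(ii) The penalty as a sum of logarithms.** For $s\ge0$ and $\nu>0$,
$$\int_0^\infty\log\Big(1+\frac{s^2}{b^2}\Big)\cos(\nu b)\,db=\frac{\pi(1-e^{-\nu s})}{\nu},\tag{3.3}$$
and for $\nu=0$ the integral is $\pi s$. This follows by differentiating in $s$ and using the characteristic function of the Cauchy distribution.

Choose a small $h$ dividing $p$. Put $\delta=h^{3/2}$ and $h_0=(1-2\delta)h$. Let $Y=h\mathbb Z\cap[-T,T]$, where $T$ is moderate and exceeds every $|z_a|$ and $|\mu_j|+D^2$. The midpoint rule for $\int k_j$ has error at most $h^2$ times a moderate factor that does not depend on $h$. Hence
$$1-3\delta\le h_0\sum_{y\in Y}k_j(y)\le1-\delta,\qquad j=1,\dots,m.\tag{3.4}$$

Let $\kappa=h/A'$, where $A'\ge1$ is a moderate bound for $4\max_a\sum_j|q_{aj}|\nu_{aj}$, valid for all formulas. Define
$$r_{z_a}(b)=\frac1\pi\Big\{h_0+\kappa\sum_jq_{aj}\nu_{aj}\cos(\nu_{aj}b)\Big\},$$
and let $r_y(b)=h_0/\pi$ at the other points of $Y$. All these functions take values in $[h/(2\pi),2h/\pi]$. By (3.3), for $w\ge0$,
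$$\sum_{y\in Y}\int_0^\infty\log\Big(1+\frac{F_w(y)^2}{b^2}\Big)r_y(b)\,db=h_0\sum_{y\in Y}F_w(y)+\kappa\{\Phi(0)-\Phi(w)\}.\tag{3.5}$$

Choose a large $I$ and then a large $N$, and put $n=2|Y|NI$. Since $n/(\kappa N)$ does not depend on $N$, we can ensure that
$$n^{0.99}+(m+|Y|)\log n=o(\kappa N).\tag{3.6}$$
For $1\le i\le NI$, define $b_{yi}$ by $N\int_0^{b_{yi}}r_y(b)\,db=i$. It is of order $i/(Nh)$. Let
$$\Lambda(w)=\sum_{y\in Y}\sum_{i=1}^{NI}\log\{1+F_w(y)^2/b_{yi}^2\}.$$
Because $\log(1+s^2/b^2)$ decreases in $b$, this sum is at most $N$ times (3.5). Thus, for every $w\ge0$,
$$\Lambda(w)\le N(1-\delta)\sum_jw_j+\kappa N\{\Phi(0)-\Phi(w)\}.\tag{3.7}$$

Conversely, the sum over $i$ is at least $N$ times the corresponding integral over $[b_{y1},b_{y,NI}]$. At $w^*$, the two omitted ranges contribute $O(\log n)$ and $O(Nh^2F_{w^*}(y)^2/I)$. Summed over $Y$, both are $o(\kappa N)$. Also $\delta\sum_jw_j^*=o(\kappa)$ because $h$ is small. So in the satisfiable case
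$$\Lambda(w^*)\ge N\sum_jw_j^*+\kappa N\{\Phi(0)-o(1)\}.\tag{3.8}$$

**(iii) The base measure and the data.** Fix a sufficiently large $D_0$. The measure $G_*$ has one block for each $D>D_0$. Block $D$ has $M=m+n/2$ components, each of mass $\alpha_0=2^{D_0-D}/M$. Thus the total mass is one, and $n^{-2}\le\alpha_0\le2/n$.

The first $m$ components are $k_1,\dots,k_m$. For each pair $(y,i)$ we add a narrow component with location $y+i\Delta$ and scale $\Delta/D^2$, where $\Delta$ is small. All components depend only on $D$.

Put $v_{yi}=Nb_{yi}/\sqrt{\alpha_0}\ge1$. The narrow density exceeds $v_{yi}$ at its centre, and it is below every small number at distance $\Delta/2$. Place two observations at the point to the right of its centre where it equals $v_{yi}$. This gives $n$ observations, which we round to fractions of moderate size. The formula enters only through their positions.

Spread the mass of each component uniformly over a square of small side, at a small distance from its parameter. Choose the squares disjoint, with corners of moderate size. Finally translate the block and its data by $T_D=D^{C'D}$. Take $C'$ so large that $T_D$ exceeds $n^6$ and ten times every $|\mu|$, $|y_i|$ and $1/\sigma$ in the untranslated block.

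The resulting $G_*$ is absolutely continuous. Its support satisfies $\sigma|\mu|\ge1$, which gives (G2). A rectangle with corners of size at most $R$ meets only blocks with $T_D\le2R$. These can be constructed in time $R^{O(1)}$, which gives (G1).

For an observation belonging to $(y,i)$, define an ideal kernel $g(\theta)$ as follows. It equals $k_j(y)$ on the $j$-th square for $j\le m$, equals $v_{yi}$ on the square of its own narrow component, and is zero elsewhere. If $\Delta$, the squares and the rounding errors are small enough, the true and ideal kernels differ by at most $n^{-5}$ on the support of $G_*$. For the other blocks this follows from (2.1).

Since $G_*g\ge n^{-2}$ and $n\ge D^D$, the data are $n^C$-regular for some $C\ge1$. We take $C$ large enough to cover the corners of the squares too. By Lemma 2.3.1, passing to the ideal kernels changes $Z$ by a factor $1+O(1/n)$, and the posterior by $O(1/n)$ in total variation.

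**(iv) The marginal likelihood.** Write $P$ as a gamma process divided by its total mass $S$. Then $S\sim\mathrm{Gamma}(1)$ is independent of $P$ [6], and $ES^n=n!$. So the ideal marginal likelihood equals $1/n!$ times the same expectation with $P$ replaced by the gamma process.

The gamma masses $\xi_j$ of the squares in block $D$ are independent $\mathrm{Gamma}(\alpha_0)$ variables. Put $w_j=\xi_j/N$ for $j\le m$. Integrating out the mass $\xi$ of the narrow component of $(y,i)$ gives
$$E\big[\{NF_w(y)+v_{yi}\xi\}^2\mid w\big]=N^2\big[\{F_w(y)+\sqrt{\alpha_0}\,b_{yi}\}^2+b_{yi}^2\big].$$
The ratio of this to $N^2\{F_w(y)^2+b_{yi}^2\}$ lies in $[1,1+2\sqrt{\alpha_0}]$, uniformly in $w$. Multiplying over the $n/2$ pairs, we obtain
$$Z=Z_0\,e^{O(\sqrt n)}\,Ee^{\Lambda(w)},\qquad Z_0=\frac1{n!}\prod_{y,i}(Nb_{yi})^2.\tag{3.9}$$

Since $Ee^{(1-\delta)\xi_j}=\delta^{-\alpha_0}$ and $m\alpha_0\le1$, (3.7) gives
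$$E\big[e^{\Lambda(w)};\ \Phi(w)\ge t\big]\le\delta^{-1}e^{\kappa N\{\Phi(0)-t\}}.\tag{3.10}$$
In the satisfiable case, restrict each $\xi_j$ to $[Nw_j^*,Nw_j^*+1]$. This interval has probability at least $\alpha_0(Nw_j^*+1)^{-1}e^{-Nw_j^*-1}$. As $\Lambda$ is increasing in each coordinate, (3.6) and (3.8) give
$$Ee^{\Lambda(w)}\ge e^{\kappa N\{\Phi(0)-o(1)\}}.\tag{3.11}$$

By (3.2), the quantity $(\kappa N)^{-1}\log(Z/Z_0)-\Phi(0)$ is therefore at least $-o(1)$ for satisfiable formulas and at most $-1/30+o(1)$ for the others. We can compute $Z_0$ and $\Phi(0)$. By (3.6), an approximation of $Z$ within $\exp(n^{0.99})$ then decides satisfiability.

Any formula with $v$ variables can be padded to $\lfloor D^3/4\rfloor=O(v)$ variables. The construction takes time $D^{O(D)}=2^{o(v)}$, and $(\log n/\log\log n)^3=O(D^3)=O(v)$. This proves (1).

**(v) Sampling.** Under the ideal posterior, take $S\sim\mathrm{Gamma}(n+1)$ independent of $P$. Then $SP$ has the law of the gamma process weighted by the product of its integrals of the ideal kernels. By the calculation in (iv), the density of $w$ with respect to its prior is $e^{O(\sqrt n)}e^{\Lambda}/Ee^{\Lambda}$. If the formula is satisfiable, (3.10) and (3.11) show that $\Phi(w)<1/60$ with probability $1-o(1)$.

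Request a coarse draw for the first $m$ squares. Let $\hat w_j$ be $n/N$ times the proportion of draws in square $j$. Chebyshev's inequality for $S$ and Hoeffding's inequality for the proportions give $\|\hat w-w\|\le2n^{2/3}/N$ with probability $1-o(1)$. On $w\ge0$, the function $\Phi$ has a moderate Lipschitz constant that does not depend on $N$. Since $N$ is large, $\Phi(\hat w)<1/50$ with probability $1-o(1)$.

For an unsatisfiable formula, $\Phi(\hat w)\ge1/30$ whatever the output is. A sampler within total variation distance $1/2$ thus detects satisfiability with probability at least $1/2-o(1)$, and never accepts falsely. A constant number of repetitions proves (2). ∎

## 4. Posterior inference

In this section we give the algorithm. Let $L=\log(nB/\varepsilon)$. By *polynomial* we mean $e^{O(L)}$.

**Proof of Theorem 2.2.2** The urn argument in Lemma 2.3.1 gives $Z\ge e^{-O(nL)}$. Choose $\eta\le1$, the reciprocal of a polynomial integer, such that $\{1+6\eta B(\alpha+n)/\alpha\}^n-1\le\varepsilon/8$.

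**(i) Truncation.** By (2.1), there is a polynomial integer $R>B$ such that $k_\theta(y)\le\eta$ whenever $|y|\le B$ and $\max(|\mu|,\sigma)\ge R$. Let $\Theta_0=\{|\mu|\le R,\ \sigma\le s\}$ and $g_i(\theta)=k_\theta(y_i)1\{\theta\notin\Theta_0\}$.

If some $\theta_i$ lies in $\Theta_0$, every factor $k_{\theta_j}(y_j)$ is at most the reciprocal of the smallest scale among the parameters in $\Theta_0$. Hence, by (G2),
$$0\le Z-E\prod_iPg_i\le n\int_{\Theta_0}\sigma^{-n}dG\le nc\sum_{j\ge0}\Big(\frac{2^{j+1}}s\Big)^n e^{R^c-(2^j/s)^{1/c}}.$$
For a sufficiently large polynomial integer $1/s>B$, the last expression is below both $\varepsilon Z/8$ and $1/(2B)$. In particular, $Gg_i\ge1/(2B)$. Note also that $g_i\le1/s$.

**(ii) Counts.** Divide $(-R,R]\times(s,R]$ into polynomially many rectangles $C_1,\dots,C_M$, on each of which $k_\theta(y)$ varies by at most $\eta$ for every $y$. For sampling, let this partition refine the given rectangles. Choose $(\mu_j,\sigma_j)\in C_j$, with density $k_j$, and let $C_0$ be the rest of the parameter space.

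Let $N_0,\dots,N_M$ be the counts of $N$ independent draws from $P$. By Hoeffding's inequality, outside an event of probability $2n\exp(-2N\eta^2s^2)$,
$$\Big|\frac1N\sum_{j\ge1}N_jk_j(y_i)-Pg_i\Big|\le2\eta\quad\text{for all }i.\tag{4.1}$$
Choose a polynomial $N\ge B$ that makes this probability at most $s^n\varepsilon Z/8$.

**(iii) Local expansions.** Let $\ell_0\in[s/20,s/10]$ be a power of two. For each $j$, consider the maximal dyadic intervals $I$ satisfying $|I|\le\ell_0$ or $\operatorname{dist}(I,\mu_j)\ge4|I|$. They partition the line. Let $W_j$ be those that meet $[-B,B]$. They have $O(L)$ possible lengths, and maximality gives
$$\operatorname{dist}(I,\mu_j)\le9|I|,\qquad I\in W_j.\tag{4.2}$$

Both kernels are analytic and bounded on $\{|\mathrm{Im}\,z|\le\max(1,|\mathrm{Re}\,z|/3)\}$. So for $I\in W_j$, the function $k_j$ is $O(1/s)$ on the complex disc of radius $|I|$ about the midpoint $m_I$. Expand it to degree $O(L)$ in $(y-m_I)/|I|\in[-1/2,1/2]$, and round the coefficients to multiples of $\eta/4$. This gives a polynomial $p_{jI}$, with coefficients $O(1/s)$, which is within $\eta$ of $k_j$ on $I$. Put $p_{jI}=0$ for $I\notin W_j$.

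Let $Q_I=\sum_jN_jp_{jI}$, and let $X_i$ be $N^{-1}\sum_{I\ni y_i}Q_I(y_i)$ truncated to $[0,1/s]$. On the event (4.1) we have $|X_i-Pg_i|\le3\eta$. Steps (i) and (ii) and Lemma 2.3.1 give
$$E\Big|\prod_iX_i-\prod_if_P(y_i)\Big|\le3\varepsilon Z/8.\tag{4.3}$$

**(iv) Summation.** Let $\alpha_j=\alpha G(C_j)$, and let $(a)_r$ denote the rising factorial. Then
$$E\prod_iX_i=\frac{N!}{(\alpha)_N}\sum_{N_0+\dots+N_M=N}\ \prod_j\frac{(\alpha_j)_{N_j}}{N_j!}\prod_iX_i.\tag{4.4}$$
By (G1), we may replace $(G(C_j))_j$ by a rational probability vector within total variation distance $s^n\varepsilon Z/(8N)$. Coupling the two urns shows that the terms of (4.4) change by at most $\varepsilon Z/4$ in total.

We evaluate (4.4) by sweeping the line from left to right. Call $I$ *active* at position $z$ if $\operatorname{dist}(z,I)\le9|I|$. At most $O(L)$ intervals are active at a time. A state records the total count so far and, for each active $I$, a proposed final value of $Q_I$ and its current partial sum. The updates are as follows.

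1. When $I$ becomes active, branch over all proposed values of $Q_I$.
2. At $\mu_j$, branch over $N_j$, update the sums, and multiply the weight by $(\alpha_j)_{N_j}/N_j!$. By (4.2), only active intervals are affected.
3. At $y_i$, multiply by $X_i$, computed from the proposed values.
4. When $I$ ceases to be active, discard the states whose partial sum differs from the proposal, and drop $I$ from the state.

Weights of identical states are added. At the end, the total count determines $N_0$ and its factor. Each count vector corresponds to exactly one surviving path.

Each stored polynomial has $O(L)$ coefficients with $e^{O(L)}$ possible values each. So there are $\exp\{O(L^3)\}$ states. There are polynomially many updates, and the rational weights have polynomially many digits. This proves the first assertion.

All weights are non-negative, so sampling a path backwards draws a count vector with probability proportional to its term in (4.4). By (4.3) and the remark after Lemma 2.3.1, its law is within $\varepsilon$ of the posterior law of the counts. Selecting $B$ of the $N$ draws at random gives a coarse posterior draw. ∎

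**Proof of Corollary 2.2.3** Given $(\beta,\gamma)$, the marginal likelihood is $\prod_i(1+x_i^T\gamma)^{-1}$ times $Z$ evaluated at the standardized residuals. These residuals are polynomially bounded, and Lipschitz in $(\beta,\gamma)$ with a polynomial constant. Step (i) applies uniformly over the box. The truncated kernels are either at most $\eta$ or Lipschitz in the residual with a polynomial constant.

By Lemma 2.3.1, the conditional marginal likelihood therefore varies by a factor $1\pm\varepsilon/4$ on cells of sufficiently small inverse-polynomial side. Apply Theorem 2.2.2, with accuracy $\varepsilon/4$, at one rational point of each cell, and sum with the prior weights. All the conditional values are $e^{\pm O(nL)}$, so polynomially many digits of these weights suffice. ∎

## 5. Discussion and future works

We have shown that, under ETH, univariate normal and logistic location-scale DPMs admit no polynomial-time method for the marginal likelihood that works for every admissible base measure. For $n^{O(1)}$-regular data, the worst-case cost is $\exp\{(\log n)^{3+o(1)}\}$. The algorithm identifies this exponent and is not meant for practical use. Several questions remain.

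1. The measure $G_*$ is irregular by design. Whether the usual normal and inverse-gamma base measures are also hard is not settled here. Under ETH, a polynomial-time method for them must use more than (G1) and (G2).

2. The hard data sets are specially constructed. Data drawn from a fixed smooth density may be easier.

3. The two bounds on the logarithm of the running time differ by a factor $(\log\log n)^3$.

4. In the longitudinal model of [4, Chapter 5], integrating out an individual effect links distant residuals. The sweep in Section 4 does not cover this case.

## 6. Appendix

### A.1. Proof of Proposition 3.1.2

**Proof** Let $v=\lfloor D^3/4\rfloor$. For every possible clause on $v$ variables, take a block of $v+2$ consecutive integers, and place the blocks one after another. At each of these integers $j$, put the atom $k\{D^2(y-j)\}/k(0)$. Then $|F_x(j)-x_j|=O(e^{-D^2})\|x\|$. By perturbation, it is enough to write the constraints in terms of the $x_j$.

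A block represents a copy of the $v$ variables and two slack bits $s_1,s_2$. We impose three kinds of constraints.

(a) Divide the variables into words of at most $\lceil D\log D\rceil$ bits. For each word and its copies $(x_i)$ and $(x_i')$ in consecutive blocks, require $4\sum_i2^i(x_i-x_i')\in\{0\}$. Here $i$ is the position within the word.

(b) In the block of a clause with literals $l_1,l_2,l_3$, require $4(l_1+l_2+l_3+s_1+s_2)$ to lie in $\{12\}$ if the clause occurs in the formula, and in $\{8,12\}$ otherwise. A negated literal is $1-x_j$, and constant terms are moved into the list.

(c) Require $Wx_j\in\{0,W\}$ for all $j$. Here $W$ is the largest sum of absolute coefficients in (a) and (b), which is moderate.

Only the lists in (b) depend on the formula. A zero-one vector satisfying all constraints exists exactly when the formula is satisfiable. This gives (Y).

Suppose the formula is unsatisfiable, and let $V$ be the largest residual at $x$. If $V<2$, then $x$ is within distance less than $2/W$ of a zero-one vector. At that vector, some residual in (a) or (b) is at least 4. The same residual at $x$ then exceeds 2, a contradiction. Hence $V\ge\max(2,\|x\|-1)\ge1+\|x\|/3$, which is (N).

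Types (b) and (c) need one track each, and each word needs two. The total is at most $D^2/(2\log D)+4\le D\lfloor D/\log D\rfloor$. ∎

### A.2. Proof of Proposition 3.2.1

**Proof** Write $U\lesssim V$ if $U\le D^{cD}V$ for all large $D$, where $c$ is an absolute constant. In particular, $c$ does not depend on the parameters chosen below. A *functional* is a finite linear combination of values of a function. Its norm is the sum of the absolute values of its coefficients.

**Step 1. Reading a weight at one scale.** Let $\rho$ be an even integer with $k(\rho/2)\le D^{-D}$ and $1/k(\rho)$ moderate. For large $D$, we have $\rho\le D^2/2$ in the logistic case, and $4\sqrt{3D}+4\le\rho\le D/2$ in the normal case.

The points of $2\rho\mathbb Z$ are called *junctions*, and the intervals between them are called *cells*. For $r=1,\dots,D$, let
$$\varphi_r(y)=k\{(1+rD^{-3})y\}\ \text{ (logistic)},\qquad \varphi_r(y)=k(y-rD^{-3})\ \text{ (normal)}.$$
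A *carrier* is a finite sum
$$f(y)=\sum_{j,r}u_{jr}\,\varphi_r\{y-(2j+1)\rho\}.$$
Assume that $|u_{jr}|\le1$. Denote the $2D$ functions from the two cells adjacent to 0 by $\chi_1,\dots,\chi_{2D}$, and their coefficients by $u_1,\dots,u_{2D}$.

Let $|t|\le\rho/2$, and suppose that the midpoint of the cell of $\chi_r$ is at distance $d\le\rho+1$ from $t$. Let $b\ge4$ be an integer. We claim that there is a functional $\mathcal R$ on the points $t+iD^{-b}$, $0\le i<6D$, which vanishes on polynomials of degree less than $D$ and satisfies
$$\|\mathcal R\|\lesssim D^{5bD}/k(d),\qquad |\mathcal Rf-u_r|\lesssim D^{-bD}+k(\rho/2).\tag{A.1}$$
We call $\mathcal R$ a *reader*.

Every cell midpoint is at distance at least $d-2$ from $t$. Apart from $\pm\rho$, every midpoint is at distance at least $5\rho/2$. Also $k(d-5)\lesssim k(d)$. For $|y-t|\le1$ and $i\le6D$, Cauchy's estimates therefore give
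$$|f^{(i)}(y)|\lesssim k(d),\qquad \Big|\Big(f-\sum_su_s\chi_s\Big)^{(i)}(y)\Big|\lesssim k(d)k(\rho/2).\tag{A.2}$$
We first find a differential expression $\mathcal Lg=\sum_{i=D}^{5D}a_ig^{(i)}(t)$ with
$$\sum_i|a_i|\lesssim1/k(d),\qquad|\mathcal Lf-u_r|\lesssim k(\rho/2).\tag{A.3}$$

*Logistic kernel.* We have $k(z)=e^{-z}+O(e^{-2\,\mathrm{Re}\,z})$ for $\mathrm{Re}\,z\ge1$, and $k$ is even. So near $t$, each $\chi_s$ is an exponential $E_s(y)=E_s(t)e^{\omega_s(y-t)}$ plus a remainder. The derivatives of the remainder up to order $6D$ are $\lesssim k(d)k(\rho/2)$. The exponents $\omega_s$ are the numbers $\pm(1+jD^{-3})$, $1\le j\le D$, and $E_r(t)\ge e^{-d-1}$. Take
$$\mathcal Lg=\frac1{E_r(t)}\Big[\Big(\frac{\partial}{\omega_r}\Big)^D\prod_{s\ne r}\frac{\partial-\omega_s}{\omega_r-\omega_s}\,g\Big](t).$$
Then $\mathcal LE_s=1\{s=r\}$, and (A.3) follows from (A.2).

*Normal kernel.* Write $\chi_s(y)=k(y-t-\omega_s)$. The $\omega_s$ are at least $D^{-3}$ apart, and $|\omega_s|\le D$. We have $\chi_s^{(i)}(t)=He_i(\omega_s)k(\omega_s)$, where the $He_i$ are the monic Hermite polynomials. Let
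$$Q(\omega)=He_{3D}(\omega)\prod_{s\ne r}(\omega-\omega_s).$$
Under the normal weight, $Q$ is orthogonal to every polynomial of degree less than $D$. Thus $Q=\sum_{i=D}^{5D}q_iHe_i$. The recurrence $\omega He_i=He_{i+1}+iHe_{i-1}$ gives $\sum_i|q_i|\le(6D+1)^{2D}$.

The zeros of $He_{3D}$ lie in $[-2\sqrt{3D},2\sqrt{3D}]$, and $|\omega_r|\ge\rho/2-1$. Hence $|Q(\omega_r)|\ge D^{-6D}$. Take $a_i=q_i/\{Q(\omega_r)k(\omega_r)\}$. Then $\mathcal L\chi_s=1\{s=r\}$. Since $k(\omega_r)\ge k(d)/2$, (A.3) again follows from (A.2).

For either kernel, let $\mathcal Rg$ be $\mathcal L$ applied to the polynomial of degree less than $6D$ that interpolates $g$ at the $6D$ stated points. It vanishes on polynomials of degree less than $D$. The derivatives at $t$ of the Lagrange basis polynomials, up to order $5D$, are $\lesssim D^{5bD}$. This gives the norm bound in (A.1).

By Rolle's theorem, interpolation changes $f^{(i)}(t)$ by at most $(6D^{1-b})^{6D-i}\sup_{[t,t+1]}|f^{(6D)}|$. For $i\le5D$ this is $\lesssim D^{-bD}k(d)$. Together with (A.3), this proves (A.1).

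**Step 2. Removing a carrier.** Readers have large norms, and we cannot afford to multiply $K$ such norms. We avoid this by reading the weights at points where the carrier is much larger than it is at the junction.

Let $4\le b_1\le b_2$, with $b_2$ sufficiently large, and require $k(\rho/2)\le D^{-6b_2D}$. Let $\mathcal R_r$ be the reader of $u_r$ with $b=b_2$ and $t=\pm\rho/2$, on the side of $\chi_r$. Define
$$\mathcal Eg=g(0)-\sum_{r=1}^{2D}\chi_r(0)\mathcal R_rg.$$
We have $\chi_r(0)=O(k(\rho))$ and $k(\rho)=O(k(\rho/2)^2)$. Hence (A.1) and (A.2) give
$$\sum_r\chi_r(0)\|\mathcal R_r\|\le1,\qquad\|\mathcal E\|\le2,\qquad|\mathcal Ef|\lesssim D^{-b_2D}k(\rho).\tag{A.4}$$

Define $\mathcal V$ by the same formula, using the readers with $b=b_1$ and $t=0$. It uses only points of $[0,6D^{-3}]$, and it satisfies $\|\mathcal V\|\lesssim D^{5b_1D}$ and $|\mathcal Vf|\lesssim D^{-b_1D}$. On a polynomial of degree less than $D$, both $\mathcal E$ and $\mathcal V$ return the value at 0. All these functionals can be translated to any junction.

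**Step 3. Reading at $K$ scales.** Let $p$ be small, and let $b_3\ge b_2$ be an integer. Put
$$R=2\rho D^{b_3},\qquad\sigma_l=\frac{p}{2\rho R^{l-1}},\qquad\Gamma_l=2\rho\sigma_l\mathbb Z.$$
The grids $\Gamma_l$ are nested, and $\Gamma_1=p\mathbb Z$. Take carriers $f_1,\dots,f_K$, and set
$$H_0=F_x,\qquad H_l(y)=H_{l-1}(y)+f_l(y/\sigma_l).$$
The new signal is $H_K$. By linearity, we may assume that $\|(x,u)\|\le1$.

At level $l$ we use $\mathcal E$, $\mathcal V$, and the readers with $b=b_1$ and $t=rD^{-2}$, $0\le r\le D$. They are scaled by $\sigma_l$ and translated to a junction $z\in\Gamma_l$. All their points lie in $\Gamma_{l+1}$.

For small $p$, Cauchy's estimates give $p^D\sup|F_x^{(D)}|\le D^{-D^2}$. They also give $\sup|f_l^{(D)}|\lesssim1$. Therefore
$$\sigma_l^D\sup|H_{l-1}^{(D)}|\lesssim D^{-b_3D}.$$
By Taylor's theorem, any level-$l$ reader satisfies $|\mathcal RH_{l-1}|\lesssim\|\mathcal R\|D^{-b_3D}$. So (A.4) implies, at every $z\in\Gamma_l$,
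$$|\mathcal EH_l-H_{l-1}(z)|\le\zeta,\qquad\text{where }\zeta\lesssim D^{-b_2D}k(\rho)+D^{-b_3D}.$$

Compose the functionals $\mathcal E$ of levels $l,\dots,K$. By downward induction on $l$, the result is a functional of $H_K$ that gives $H_{l-1}(z)$ with error at most $2^K\zeta$. It has norm at most $2^K$, and it uses only points within $2\rho\sigma_l$ of $z$.

For $l<K$, substitute these functionals for the values of $H_l$ needed by a level-$l$ reader, or by $\mathcal V$ at level 1. For $l=K$, no substitution is needed. Define the *windows*
$$W(l,z,r)=z+\sigma_l\,[\,rD^{-2}-D^{-3},\ rD^{-2}+7D^{-3}\,],\qquad z\in\Gamma_l,\quad 0\le r\le D.$$
Windows of the same level are separated. We have obtained functionals of moderate norm that do the following.

- From the values of $H_K$ in any one window $W(l,z,r)$, they recover any level-$l$ coefficient in the two cells adjacent to $z$.
- From the values of $H_K$ in $W(1,z,0)$, they recover $F_x(z)$.

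Since $2^K\lesssim1$ and $k(\rho)\lesssim k(\rho+1)$, the error in each case is
$$\lesssim D^{-b_1D}+D^{(5b_1-b_2)D}+D^{(5b_1-b_3)D}/k(\rho).\tag{A.5}$$
Choosing $b_1$, $b_2$, $\rho$ and $b_3$ in this order makes (A.5) less than any prescribed small number.

**Step 4. The new system.** Fix $p$ small enough for Step 3. Also take it small enough that all points of the old constraints can be moved to distinct points of $\Gamma_1$, keeping universality and the separation within tracks.

Label the old tracks by pairs $(l,r)$ with $1\le l\le K$ and $1\le r\le D$. Split each constraint of track $(l,r)$ at all points of $\Gamma_l$ in its span. Identify the new variable $u_a$ with the coefficient of $\varphi_r$ in the level-$l$ cell between $z_a$ and $z_{a+1}$. Omit all unused atoms.

Now replace each form $e_a=c_aF_x(z_a)+u_{a-1}-u_a$ by a functional of $H_K$.

- If $c_a=0$, use the window $W(l,z_a,r)$, and put the constraint in new track $l$.
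- If $c_a\ne0$, then $z_a\in\Gamma_1$. Read $F_x(z_a)$ in $W(1,z_a,0)$, and read the two variables in $W(l,z_a,0)\subset W(1,z_a,0)$. Assign the constraint to the latter window and to new track 1.

No window is assigned twice. So the new system has $K$ tracks, and all its parameters are moderate.

It remains to check that the required accuracy can be fixed before the choices in Step 3. Whatever those choices are, $R\le D^{b_3+3}$. Since $K\le D/\log D$, we have $R^K\le e^{(b_3+3)D}\le D^D$ for large $D$. Hence the number of split constraints, their multipliers $4s$, and the constant $A$ of the split system have moderate bounds that do not depend on $b_1,b_2,\rho,b_3$. We can therefore make (A.5) small enough for Lemma 3.1.1(1) to apply. ∎

### A.3. Proof of Proposition 3.2.2

**Proof** Choose a small $p$. Move the points of the constraints to distinct nearby points $jp$, with $(-1)^j$ equal to the sign of the coefficient. At every grid point in a span where the coefficient is absent or smaller than $p^2$ in absolute value, replace it by $(-1)^jp^2$. The total perturbation is at most $p\|x\|$ times a moderate factor that does not depend on $p$. So we may assume that each form is
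$$\sum_{j=j_0}^{j_1}(-1)^jd_jF_x(jp),\qquad d_j\ge p^2,$$
and that different constraints have disjoint ranges of $j$.

Split at these points, and put $v_j=(-1)^{j+1}u_j$. The split forms become
$$e_j=(-1)^jd_j\Big\{F_x(jp)+\frac{v_{j-1}+v_j}{d_j}\Big\}.$$
For $j_0\le j<j_1$, we choose an atom $\psi_j$ with $\psi_j(jp)=1/d_j$ and $\psi_j((j+1)p)=1/d_{j+1}$. We also require it to be below a prescribed small number at all other points of $p\mathbb Z$.

To see that this is possible, take scale $\sigma=p/(2\rho)$ and location $(j+\tfrac12)p+t\sigma$, with $|t|\le\rho/2$. The ratio of the two values is $k(\rho+t)/k(\rho-t)$. It takes every value between $k(3\rho/2)/k(\rho/2)$ and its reciprocal. After normalization, the values at the other grid points are at most $p^{-2}k(5\rho/2)/k(3\rho/2)$. Both quotients of values of $k$ can be made as small as required while $1/k(3\rho/2)$ stays moderate.

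Let $H=F_x+\sum_jv_j\psi_j$, where the sum runs over all constraints. By perturbation, we may replace $e_j$ by $(-1)^jd_jH(jp)$. Changing the sign of a constraint and its list where necessary completes the proof. ∎
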